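\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cspan}{\overline{\operatorname{span}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{A Connection Between the Convergence of Time Domain Model Order
Reduction and the Control Time of Dissipative LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time domain model order reduction (MOR) projects a system onto the
coefficients of an expansion of its state in orthogonal polynomials on a time
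window. We ask on which time interval the reduced models become correct as
their order grows. We treat Jacobi polynomials and dissipative, exponentially
stable systems on a Hilbert space with one bounded input and output. For the
variant SYLTDMOR2 of Hund and Saak, there is a sharp threshold. If the window
is shorter than the time of approximate controllability, then for some output
the reduced models fail on every interval $[0,\tau]$, however short. If the
window is longer and the Jacobi parameters satisfy $a\ge b$, as for Legendre
and Chebyshev polynomials, they converge on every bounded interval. The
original method of Jiang and Chen behaves differently. Started at the left end
of the window, or at its midpoint if $a=b$, and provided it is defined, it
recovers the step response up to the end of the window, uniformly in the
system, and in general no further.
\end{abstract}

\section{Introduction}\label{sec:intro}

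Diffusion, transport and vibration problems lead to linear time-invariant
(LTI) systems
\begin{align}\label{eq:LTI}
  \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0.
\end{align}
We are interested in statements that survive the refinement of a
discretization. Hence, we let the state lie in a separable complex Hilbert
space $X$, with $B\in X$ and a bounded functional $C$. Throughout, the system
is \emph{dissipative and exponentially stable}, i.e.\ $A$ generates a
$C_0$-semigroup with
\begin{align}\label{eq:stable}
  \|e^{tA}\|\le\min\{1,Ke^{-2\delta t}\},\qquad t\ge0,
\end{align}
for some $K,\delta>0$. An asymptotically stable matrix system
$E\dot x=Ax+Bu$ with $E=E^T>0$ and $A+A^T\le0$ is of this kind in the inner
product given by $E$.

One-sided MOR chooses a subspace $\V_r\subset D(A)$ of dimension at most $r$,
with orthogonal projector $P_r$, and forms the reduced order model (ROM)
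\begin{align}\label{eq:ROM}
  \dot x_r(t)=A_rx_r(t)+P_rBu(t),\qquad y_r(t)=Cx_r(t),\qquad x_r(0)=0,
\end{align}
where $A_r=P_rA|_{\V_r}$. Since $A_r$ is dissipative, $\|e^{tA_r}\|\le1$. The
transfer functions of \eqref{eq:LTI} and \eqref{eq:ROM} are denoted by $G$ and
$G_r$.

Jiang and Chen~\cite{JiaC12} obtain $\V_r$ by expanding the state in
orthogonal polynomials on a time window of length $T$. Hund and
Saak~\cite{HunS18} write this method as a Sylvester equation (SYLTDMOR1). They
also propose a variant (SYLTDMOR2), which omits the initial condition together
with the constant polynomial, and identify it with moment matching at points
that depend on the polynomials only. With Legendre and Chebyshev polynomials,
the variant is the more accurate one in their first two experiments. They
point out the lack of error estimates. It is tempting to expect that both ROMs
become accurate on the window as $r$ grows, and perhaps not after it. So, on
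which time interval do they actually converge?

For other expansion points, sufficient conditions for convergence are known.
Laguerre polynomials lead to one repeated real point~\cite{Eid09,HunS18}, and
for this choice Grimm~\cite{Gri12} proves error bounds that are uniform over
dissipative operators. G\"ockler and Grimm~\cite{GoeG14} do the same for
suitably spaced points on a vertical line in the right half-plane, and Egert
and Rozendaal~\cite{EgeR13} treat subdiagonal Pad\'e approximants of growing
degree. These results do not cover SYLTDMOR2 with Legendre or Chebyshev
polynomials, whose points lie on the imaginary axis. We are not aware of a
convergence or divergence theorem for it.

The answer is governed by a quantity from control theory. For $\tau>0$, the
closure of the set of states reachable in time $\tau$ is
\begin{align*}
  \R_\tau=\cspan\{e^{tA}B:0\le t\le\tau\}.
\end{align*}
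With $\R_\infty=\cspan\{e^{tA}B:t\ge0\}$, the \emph{control time} is
\begin{align*}
  T_*=\inf\{\tau>0:\R_\tau=\R_\infty\}\in[0,\infty].
\end{align*}
It is the minimal time of approximate controllability of the controllable part
of \eqref{eq:LTI}. For Jacobi polynomials with parameters $a,b>-1$, and along
the orders for which the methods are defined (see Section~\ref{sec:krylov}),
we prove the following.
\begin{itemize}
\item If $T<T_*$, there is an output for which the ROMs of SYLTDMOR2 tend to
  zero, although the true step response does not vanish identically on any
  interval $[0,\tau]$ (Theorem~\ref{thm:div}).
\item If $T>T_*$ and $a\ge b$, then SYLTDMOR2 converges on every bounded
  interval, for all inputs and outputs (Theorem~\ref{thm:conv2}).
\item If SYLTDMOR1 is started at the left end of the window, or at its
  midpoint with $a=b$, its step responses converge up to the end of the
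  window, uniformly in the system (Theorem~\ref{thm:conv1}). If $T<T_*$, they
  converge on no longer interval for some output (Theorem~\ref{thm:div}).
\end{itemize}
Matrix systems have $T_*=0$. For them, the obstruction shows in the worst case
error over dissipative systems of arbitrary dimension, which for SYLTDMOR2
does not tend to zero on any time interval (Corollary~\ref{cor:matrix}).

Section~\ref{sec:tdmor} puts both methods into a common form.
Section~\ref{sec:multiplier} studies their expansion points for large $r$ and
constructs a Bessel function multiplier, which is our main tool. The relation
to the control time is established in Section~\ref{sec:control}.
Section~\ref{sec:examples} applies it to a transport equation, a string and a
membrane, and Section~\ref{sec:conclusion} names the cases that remain open.

\section{Time Domain MOR Based on Jacobi Polynomials}\label{sec:tdmor}

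We place the window at $[-T/2,T/2]$. Multiplying $A$ and $B$ by $T/2$ reduces
everything to the window $[-1,1]$. Thus, $T=2$ in all lemmas and derivations,
while the theorems and examples are stated for general $T$. The letter $c$
denotes positive constants that do not depend on $r$.

\subsection{A Common Form of \emph{SYLTDMOR1} and \emph{SYLTDMOR2}}

Let $w$ be the probability density on $[-1,1]$ proportional to
$(1-t)^a(1+t)^b$, and let $g_i$ be its Jacobi polynomials. Legendre and
Chebyshev polynomials correspond to $a=b\in\{0,\pm\frac12\}$. As in
\cite{HunS18}, the subspace is built from the input $u=1$ and the zero initial
state. One inserts $\xi(t)=\sum_{i=0}^rv_ig_i(t)$, $v_i\in D(A)$, into the
state equation and compares the coefficients of $\dot g_1,\dots,\dot g_r$.
Together with one side condition, this reads
\begin{align}\label{eq:tau}
  \dot\xi(t)-A\xi(t)-B=\dot g_{r+1}(t)\,d\quad\text{for some }d\in X,
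  \qquad \int\xi\,d\nu=0,
\end{align}
and $\V_r=\operatorname{span}\{v_0,\dots,v_r\}$. The methods differ only in
the probability measure $\nu$:
\begin{itemize}
\item For SYLTDMOR1, $\nu$ is the point mass at the initial time
  $t_0\in[-1,1]$. Our order $r$ is called $r+1$ in \cite{HunS18}, where
  $t_0=0$ is used.
\item For SYLTDMOR2, $d\nu=w\,dt$. By orthogonality, the side condition says
  $v_0=0$.
\end{itemize}
Time in \eqref{eq:LTI} and \eqref{eq:ROM} is counted from the initial time. We
write $\ell$ for the length of the part of the window to the right of
$\supp\nu$, i.e.
\begin{align}\label{eq:ell}
  \ell=T/2-t_0\quad\text{for SYLTDMOR1},\qquad
  \ell=0\quad\text{for SYLTDMOR2}.
\end{align}

\subsection{The Expansion Points}\label{sec:krylov}

Problem \eqref{eq:tau} is a tau method, and we solve it by the usual sum of
derivatives (cf.\ \cite{ChaW08,Nor75}). Let $p_r$ be the monic multiple of
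$\dot g_{r+1}$, which is the monic Jacobi polynomial with parameters
$(a+1,b+1)$, and put
\begin{align*}
  Q_r(t,s)=\frac1{r!}\sum_{j=0}^rp_r^{(j)}(t)\,s^{r-j},\qquad
  q_r(s)=\int Q_r(t,s)\,d\nu(t).
\end{align*}
Then $Q_r(t,0)=q_r(0)=1$ and
\begin{align}\label{eq:Qode}
  \partial_tQ_r(t,s)-sQ_r(t,s)=-\frac{s^{r+1}}{r!}\,p_r(t).
\end{align}
The zeros $s_j$ of $q_r$, counted with multiplicity, are the \emph{expansion
points}. We call $r$ \emph{admissible} if $\deg q_r=r$ and no $s_j$ lies in
the spectrum of $A$. All limits involving $\V_r$ are taken along admissible
orders.

Let $r$ be admissible. The polynomials $f_t(s)=(Q_r(t,s)-q_r(s))/s$ satisfy
\begin{align*}
  \partial_tf_t-sf_t-q_r=-s^rp_r(t)/r!,\qquad \int f_t\,d\nu(t)=0.
\end{align*}
Thus, $\xi(t)=f_t(A)q_r(A)^{-1}B$ solves \eqref{eq:tau}. The difference $\xi$
of two solutions satisfies $\dot\xi-A\xi=p_r\tilde d$ for some
$\tilde d\in X$. Iterating $\xi=A^{-1}\dot\xi-p_rA^{-1}\tilde d$ gives
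$\xi(t)=-r!\,Q_r(t,A)A^{-r-1}\tilde d$. The side condition then reads
$q_r(A)A^{-r-1}\tilde d=0$, so $\tilde d=0$. Finally, the $r$ coefficients of
$f_t$ are polynomials in $t$ of distinct degrees. Hence, the $f_t$ span all
polynomials of degree less than $r$. Since $\V_r$ is the span of the values of
$\xi$, we obtain the link to moment matching from \cite{HunS18} in the form we
need.

\begin{lemma}[Rational Krylov subspace]\label{lem:krylov}
For admissible $r$, problem \eqref{eq:tau} has exactly one solution, and
$\V_r=\{f(A)q_r(A)^{-1}B:\ f\text{ a polynomial},\ \deg f<r\}$.
\end{lemma}

For SYLTDMOR2 with $a\ge b$, admissibility follows from the recurrence
$g_i=\alpha_i\dot g_{i+1}+\beta_i\dot g_i+\gamma_i\dot g_{i-1}$. Here,
$\alpha_i\gamma_{i+1}<0$ and $\beta_i$ has the sign of $a-b$ for $i\ge1$ (see
\cite[Table~1]{HunS18}). Let $S$ be the tridiagonal matrix that maps
$z\in\mathbb C^r$ to the first $r$ coefficients of $\sum_{i=1}^rz_ig_i$ in the
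basis $\dot g_1,\dots,\dot g_{r+1}$. A diagonal similarity turns $S$ into
$\operatorname{diag}(\beta_i)$ plus a real skew-symmetric tridiagonal matrix
with non-zero off-diagonal entries. So the eigenvalues of $S$ have
non-negative real parts, and $S$ is invertible if $a>b$ or $r$ is even.

If $\deg q_r<r$, then $\int p_rw\,dt=0$, so that $p_r=\sum_{i=1}^rz_ig_i$ with
$z\ne0$ and $Sz=0$. If $q_r(s)=0$, then $Q_r(\cdot,s)=\sum_{i=1}^rz_ig_i$ with
$z\ne0$, and \eqref{eq:Qode} gives $z=sSz$. This proves the next lemma.

\begin{lemma}[Admissible orders]\label{lem:adm}
For SYLTDMOR2 with $a\ge b$, all expansion points satisfy $\re s_j\ge0$. Every
even order is admissible, and for $a>b$ every order is.
\end{lemma}

\section{Large Reduced Orders and a Multiplier}\label{sec:multiplier}

For a function or measure $k$, we write $\hat k(s)=\int e^{st}\,dk(t)$. If $k$
is supported in $[0,\infty)$ and $\int e^{-2\delta t}\,d|k|<\infty$, the
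Hille--Phillips calculus defines
\begin{align*}
  \hat k(A)=\int e^{tA}\,dk(t)
\end{align*}
and turns convolutions into products (see, e.g.\ \cite{Haa06}). These
operators leave $\R_\infty$ invariant, and $\hat k(A)B\in\R_\tau$ if
$\supp k\subset[0,\tau]$. We set $M(s)=e^s\hat\nu(s)$, which is the transform
of $\nu$ shifted into $[0,2]$.

\subsection{The Limit of the Expansion Points}

Write $p_r(t)=\sum_jp_{r,j}t^{r-j}=\prod_i(t-t_i)$, where $|t_i|<1$, and let
$\|p_r\|$ be the maximum norm on $[-1,1]$. The standard formulas for Jacobi
polynomials \cite[Section~4.21, Theorem~7.32.1]{Sze75} give
\begin{align}\label{eq:jacobi}
  p_{r,1}=\frac{r(a-b)}{2r+a+b+2}=O(1),\qquad
  2^r\|p_r\|\le c\,r^{\max\{a,b\}+3/2}.
\end{align}
From $|1+z|\le\exp(\re z+|z|^2/2)$ we get
\begin{align*}
  \Big|\sum_jp_{r,j}z^j\Big|=\prod_i|1-t_iz|\le c\,e^{r|z|^2/2},
  \qquad|z|\le1.
\end{align*}
Cauchy's estimate on $|z|=\sqrt{j/r}$ yields $|p_{r,j}|\le c\,(er/j)^{j/2}$
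for $1\le j\le r$. Moreover, $r!/(r-j)!\ge(r!)^{j/r}\ge(r/e)^j$. For
$|s|\le\sqrt r$, it follows that
\begin{align*}
  |Q_r(0,s)-1|\le\sum_{j=1}^r\frac{(r-j)!}{r!}|p_{r,j}||s|^j
  \le c\sum_{j\ge1}\Big(\frac{e^3}{j}\Big)^{j/2}
  \Big(\frac{|s|}{\sqrt r}\Big)^j\le\frac{c|s|}{\sqrt r}.
\end{align*}
Integrating \eqref{eq:Qode}, we find
\begin{align}\label{eq:Qint}
  e^{-st}Q_r(t,s)=Q_r(0,s)-\frac{s^{r+1}}{r!}\int_0^te^{-s\theta}p_r(\theta)
  \,d\theta .
\end{align}
For $|t|\le1$ and $|s|\le\sqrt r$, the last term is at most
$|s|\,r^{r/2}e^{\sqrt r}\|p_r\|/r!\le c|s|/\sqrt r$. Altogether, we have the
following.

\begin{lemma}[Local limit]\label{lem:local}
For $|t|\le1$ and $|s|\le\sqrt r$, we have
$|e^{-st}Q_r(t,s)-1|\le c|s|/\sqrt r$. In particular, $q_r\to\hat\nu$ locally
uniformly in $\mathbb C$.
\end{lemma}

By Hurwitz's theorem, all expansion points of SYLTDMOR1 tend to infinity. The
finite limit points for SYLTDMOR2 are the zeros of $\hat w$, with their
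multiplicities. For SYLTDMOR2 with $a=b$, the limit is the classical one of
Lommel polynomials to Bessel functions \cite[Section~9.65]{Wat44}.

\subsection{A Bessel Function Multiplier}

Lemma~\ref{lem:local} does not tell us what the points escaping to infinity
add to $\V_r$. To control them, we cancel the growth of $q_r$ on the whole
imaginary axis by the transform of a function supported in the window.
Multipliers of exponential type are a classical device in control theory (see,
e.g.\ \cite{FatR71}). Here, one is needed for each $r$, with uniform bounds.

Let $N=r+2$ and let $\chi_r$ be the probability density on $[-1,1]$
proportional to $(1-t^2)^{N-1/2}$. Poisson's integral for the Bessel function
$J_N$ states that
\begin{align*}
  \hat\chi_r(i\omega)=N!\,(2/\omega)^NJ_N(\omega).
\end{align*}
We estimate $\hat\chi_rq_r-\hat\nu$ at $i\omega$. By symmetry, we may assume
$\omega>0$.

\medskip\noindent\textbf{Low frequencies:}
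The density $\chi_r$ has mean zero and variance $1/(2N+2)$, so
$|\hat\chi_r(i\omega)-1|\le\omega^2/r$. Both $|\hat\chi_r(i\omega)|$ and
$|\hat\nu(i\omega)|$ are at most $1$. For $\omega\le\sqrt r$,
Lemma~\ref{lem:local} therefore gives
$|(\hat\chi_rq_r-\hat\nu)(i\omega)|\le c\,\omega/\sqrt r$.

\medskip\noindent\textbf{High frequencies:}
Termwise integration shows that
\begin{align}\label{eq:laplace}
  Q_r(0,i\omega)=\frac{i^r\omega^{r+1}}{r!}\int_0^\infty e^{-\omega\zeta}
  p_r(-i\zeta)\,d\zeta .
\end{align}
For every $\theta\ge0$, we have
\begin{align*}
  |p_r(-i\sinh\theta)|\le\|p_r\|\,e^{r\theta},\qquad
  |J_N(\omega)|\le e^{\omega\sinh\theta-N\theta}.
\end{align*}
The first bound is Bernstein's inequality for the growth of a polynomial off
$[-1,1]$. The second is Cauchy's estimate for the generating function
$e^{\omega(z-1/z)/2}$ on $|z|=e^\theta$, as in the proof of Kapteyn's
inequality \cite[Section~8.7]{Wat44}. We substitute $\zeta=\sinh\theta$ in
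\eqref{eq:laplace} and use both bounds under the integral, with the same
$\theta$. The large factors cancel, and
\begin{align*}
  |J_N(\omega)Q_r(0,i\omega)|\le\frac{\omega^{r+1}}{r!}\|p_r\|
  \int_0^\infty e^{-2\theta}\cosh\theta\,d\theta
  =\frac23\,\frac{\omega^{r+1}}{r!}\|p_r\|.
\end{align*}
By \eqref{eq:Qint} and $|J_N(\omega)|\le1$, the same bound holds for
$Q_r(t,i\omega)$, $|t|\le1$, with $2$ in place of $\frac23$. Integration with
respect to $\nu$ gives
\begin{align*}
  |\hat\chi_r(i\omega)q_r(i\omega)|\le8(r+1)(r+2)\,2^r\|p_r\|/\omega .
\end{align*}
For $\omega\ge\sqrt r$, this is at most a constant times a fixed power of $r$
by \eqref{eq:jacobi}, and $r\le\omega^2$. Combining the two ranges, we find an
exponent $\kappa$, independent of $r$, with
\begin{align}\label{eq:mult}
  |(\hat\chi_rq_r-\hat\nu)(i\omega)|\le c\,r^{-1/2}(1+|\omega|)^\kappa,
  \qquad\omega\in\mathbb R.
\end{align}

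\medskip\noindent\textbf{Return to the time domain:}
Let $\eta>0$ and let $\varphi\in C^\infty(\mathbb R)$ be a probability density
with support $[0,\eta]$. Define smooth functions $\psi_r$, $k_r$ and $k$ by
\begin{align}\label{eq:kernels}
  \hat\psi_r(s)=e^s\hat\chi_r(s)\hat\varphi(s),\qquad
  k_r=q_r\big(-\tfrac{d}{dt}\big)\psi_r,\qquad \hat k=M\hat\varphi .
\end{align}
All three are supported in $[0,2+\eta]$, and $\hat k_r=q_r\hat\psi_r$. Since
$\hat\varphi(i\omega)$ decays faster than any power, \eqref{eq:mult} and
Fourier inversion show that $k_r-k$ and its derivative are uniformly
$O(r^{-1/2})$. If $v=f(A)q_r(A)^{-1}B\in\V_r$, integration by parts gives
\begin{align*}
  \hat k_r(A)v=(fq_r\hat\psi_r)(A)\,q_r(A)^{-1}B=(f\hat\psi_r)(A)B,
\end{align*}
and $f\hat\psi_r$ is the transform of $\psi=f(-\frac d{dt})\psi_r$. The same
computation applies to $k_r'$. We have thus shown the following.

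\begin{lemma}[Multiplier]\label{lem:mult}
The functions in \eqref{eq:kernels} satisfy
$\|k_r-k\|_{L^1}+\|k_r'-k'\|_{L^1}=O(r^{-1/2})$. For admissible $r$ and
$v\in\V_r$, there is a function $\psi\in C^\infty(\mathbb R)$, supported in
$[0,2+\eta]$, such that
\begin{align*}
  \hat k_r(A)v=\hat\psi(A)B\in\R_{2+\eta},\qquad
  \widehat{k_r'}(A)v=\widehat{\psi'}(A)B.
\end{align*}
\end{lemma}

\section{The Control Time and its Relation to \emph{SYLTDMOR(1/2)}}
\label{sec:control}

\subsection{Divergence for Short Windows}

Consider either method and assume $2<T_*$. Then $\R_\tau\ne\R_\infty$ for some
$\tau>2$. Choose a bounded functional $C_0$ that vanishes on $\R_\tau$ but not
on $\R_\infty$. Put $h_0(t)=C_0e^{tA}B$ for $t\ge0$ and $h_0(t)=0$ for $t<0$.
Then $\min\supp h_0=2+\eta$ for some finite $\eta>0$, and $C_0$ vanishes on
$\R_{2+\eta}$. With this $\eta$ in \eqref{eq:kernels}, we take the output
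\begin{align*}
  C=C_0\,\hat k(A).
\end{align*}
For $v\in\V_r$, Lemma~\ref{lem:mult} gives $C_0\hat k_r(A)v=0$, and hence
\begin{align*}
  |Cv|\le\|C_0\|\,\|k-k_r\|_{L^1}\|v\|\le c\,r^{-1/2}\|v\|.
\end{align*}

On the other hand, the impulse response
\begin{align*}
  Ce^{tA}B=\int k(\theta)h_0(t+\theta)\,d\theta
\end{align*}
is the convolution of $h_0$ with $\theta\mapsto k(-\theta)$. Titchmarsh's
theorem~\cite{Tit26} states that, for non-zero locally integrable functions
with supports bounded below, the left end points of the supports add under
convolution. Since $\max\supp k=2+\eta-\ell$, the support of the impulse
response begins exactly at $\ell$. Together with
$\|x_r(t)\|\le\|B\|\int_0^t|u|$, this proves our first main result.

\begin{theorem}[Divergence]\label{thm:div}
Assume \eqref{eq:stable} and $T<T_*$. Consider SYLTDMOR2, or SYLTDMOR1 with
any $t_0$ in the window, for any $a,b>-1$. Then there is a bounded output $C$,
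independent of $r$, such that
\begin{align*}
  \|CP_r\|=O(r^{-1/2})\quad\text{along admissible orders},\qquad
  \min\supp\big(t\mapsto Ce^{tA}B\big)=\ell,
\end{align*}
with $\ell$ from \eqref{eq:ell}. Thus, $y_r\to0$ locally uniformly for every
locally integrable input, while the true step response does not vanish
identically on $[0,\tau]$ for any $\tau>\ell$. For SYLTDMOR2, this holds for
every $\tau>0$.
\end{theorem}

\subsection{A Sufficient Condition for Convergence}

For the opposite direction, we use the usual stability and consistency
argument of Trotter--Kato type. Let $\Pi_r$ be the orthogonal projector onto
$A\V_r$ and consider the closed subspace
\begin{align*}
  \cL=\{z\in X:\Pi_rz\to z\}.
\end{align*}
Assume $\R_\infty\subset\cL$. For $z_0\in A^{-2}\R_\infty$, put
$z(t)=e^{tA}z_0$ and $z_r(t)=A^{-1}\Pi_rAz(t)\in\V_r$. The functions $Az$ and
$A^2z$ are continuous with values in $\R_\infty$. Hence, locally uniformly in
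$t$,
\begin{align*}
  z_r\to z,\qquad
  \dot z_r-A_rz_r=P_r\big(A^{-1}\Pi_rA^2z-\Pi_rAz\big)\to0.
\end{align*}
As $\|e^{tA_r}\|\le1$, variation of constants gives
$e^{tA_r}P_rz_0\to e^{tA}z_0$ locally uniformly. Since $A^{-2}\R_\infty$ is
dense in $\R_\infty$, this extends to $z_0=B$.

\begin{lemma}[Convergence criterion]\label{lem:crit}
If $\R_\infty\subset\cL$, then $e^{tA_r}P_rB\to e^{tA}B$ locally uniformly on
$[0,\infty)$. Consequently, $x_r\to x$ locally uniformly for every locally
integrable input.
\end{lemma}

\subsection{Convergence of \emph{SYLTDMOR2} for Long Windows}

Consider SYLTDMOR2 with $a\ge b$ and assume $T_*<2$. We verify
$\R_\infty\subset\cL$ by a residue expansion over the zeros of $M$.

\medskip\noindent\textbf{Vectors in $\cL$:}
By Lemmas~\ref{lem:adm} and~\ref{lem:local}, $M$ has no zeros with $\re s<0$.
Let $s_0$ be a zero of multiplicity $m$. Then $m$ expansion points
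$s_1,\dots,s_m$ tend to $s_0$. By Lemma~\ref{lem:krylov}, the vectors
$\prod_{i\le j}(s_i-A)^{-1}B$, $j\le m$, lie in $\V_r$. The resolvent and
$A(s-A)^{-1}$ are continuous in $s$, so
\begin{align}\label{eq:inL}
  A(s_0-A)^{-j}B\in\cL,\qquad1\le j\le m.
\end{align}

\medskip\noindent\textbf{Lower bounds for $M$:}
Euler's integral gives $M(s)={}_1F_1(b+1;a+b+2;2s)$. For $|s|\to\infty$,
uniformly in $0\le\arg s\le\pi$, we therefore have
$M=M_1(1+o(1))+M_2(1+o(1))$ with
\begin{align*}
  M_1(s)=\frac{\Gamma(a+b+2)}{\Gamma(b+1)}\,e^{2s}(2s)^{-a-1},\qquad
  M_2(s)=\frac{\Gamma(a+b+2)}{\Gamma(a+1)}\,(2e^{-i\pi}s)^{-b-1}
\end{align*}
(see \cite[Eq.~13.7.2]{DLMF}). The lower half-plane follows by conjugation. On
$\re s\le-\delta$, the quotient $|M_1/M_2|$ is at most $e^{-2\delta}$ if
$a=b$, and it tends to zero if $a>b$. Since $M$ has no zeros there,
\begin{align}\label{eq:Mleft}
  |M(s)|\ge c\,|s|^{-b-1},\qquad\re s\le-\delta .
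\end{align}
Next, let $Y_n=\pi n+\pi(a+b+2)/4$. Let $\Gamma_n$ consist of the upper, right
and lower sides of the rectangle $-\delta\le\re s\le Y_n$, $|\im s|\le Y_n$,
and take $s\in\Gamma_n$ with $\im s\ge0$. If $|M_1/M_2|\notin[\frac12,2]$,
then $|M_1+M_2|\ge\frac13(|M_1|+|M_2|)$. Otherwise, $\re s=O(\log n)$. For
large $n$, the point $s$ then lies on the upper side, $\arg s=\pi/2+o(1)$, and
\begin{align*}
  \arg(M_1/M_2)=2Y_n-\tfrac\pi2(a+b+2)+o(1)=2\pi n+o(1).
\end{align*}
So the two terms do not cancel in this case either. For all large $n$, we
conclude
\begin{align}\label{eq:Mright}
  |M(s)|\ge c\,|s|^{-a-1}\max\{1,|e^{2s}|\},\qquad s\in\Gamma_n,
\end{align}
with $c$ independent of $n$.

\medskip\noindent\textbf{Division by $M$:}
Fix $0<\eta<2-T_*$ and let $\varphi$ be as in \eqref{eq:kernels}. Integration
by parts gives, for every $j$,
\begin{align}\label{eq:PW}
  |e^{ts}\hat\varphi(s)|\le c_j(1+|s|)^{-j}\max\{1,|e^{2s}|\},
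  \qquad s\in\mathbb C,\quad0\le t\le2-\eta .
\end{align}
By \eqref{eq:Mleft}, the function $F=\hat\varphi/M$ is holomorphic and decays
faster than any power in $\re s\le-\delta$. Thus,
\begin{align*}
  h(t)=\frac1{2\pi i}\int_{\re s=-\delta}F(s)e^{-st}\,ds
\end{align*}
vanishes for $t<0$, is $O(e^{\delta t})$, and satisfies $\hat h=F$ on
$\re s<-\delta$. The operator $Z=\hat h(A)$ is defined by \eqref{eq:stable},
and $ZM(A)=\hat\varphi(A)$. Moreover, \eqref{eq:stable} implies
$\|A(s-A)^{-1}\|\le c(1+|s|)$ on $\re s\ge-\delta$. By Fubini's theorem and
the closedness of $A$,
\begin{align}\label{eq:contour}
  AZe^{tA}=\frac1{2\pi i}\int_{\re s=-\delta}e^{ts}F(s)\,A(s-A)^{-1}\,ds,
  \qquad t\ge0.
\end{align}
In particular, $AZ$ is bounded.

\medskip\noindent\textbf{Residues:}
For $0\le t\le2-\eta$, we apply \eqref{eq:contour} to $B$ and close the
contour by $\Gamma_n$. By \eqref{eq:Mright} and \eqref{eq:PW}, the integral
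over $\Gamma_n$ tends to zero. Each residue is a linear combination of the
vectors \eqref{eq:inL}. Hence, $AZe^{tA}B\in\cL$, and
\begin{align*}
  AZ\,\R_\infty=AZ\,\R_{2-\eta}\subset\cL .
\end{align*}
For $z\in\R_\infty$, also $M(A)A^{-1}z\in\R_\infty$, and therefore
$\hat\varphi(A)z=AZM(A)A^{-1}z\in\cL$. Letting $\eta\to0$ gives $z\in\cL$.

\medskip
Now Lemma~\ref{lem:crit} applies. If, in addition,
$\re\langle Az,z\rangle\le-\varepsilon\|z\|^2$ on $D(A)$ for some
$\varepsilon>0$, then $\|e^{tA_r}\|\le e^{-\varepsilon t}$. By dominated
convergence, the impulse responses then converge in $L^1(0,\infty)$ and
$L^2(0,\infty)$. We have arrived at the counterpart of Theorem~\ref{thm:div}.

\begin{theorem}[Convergence of SYLTDMOR2]\label{thm:conv2}
Assume \eqref{eq:stable}, $T>T_*$ and $a\ge b>-1$, and let $r$ be even if
$a=b$. Then the ROMs of SYLTDMOR2 satisfy $x_r\to x$ uniformly on every
bounded time interval, for every locally integrable input. If
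$A+\varepsilon I$ is dissipative for some $\varepsilon>0$, then also
$G_r\to G$ in $\mathcal H_2$ and $\mathcal H_\infty$ for every bounded output.
\end{theorem}

\subsection{The Limit Subspace for Legendre Polynomials}

For SYLTDMOR2 with $a=b=0$, we can also describe what is computed when the
window is too short. Put
\begin{align*}
  \V_\infty&=\cspan\{(2\pi in/T-A)^{-1}B:n\in\mathbb Z\setminus\{0\}\},\\
  \cS_\tau&=\cspan\{e^{tA}B-B:0\le t\le\tau\}.
\end{align*}
In the steady state interpretation of moments \cite{Ast10}, $\V_\infty$ is
spanned by the periodic responses to $T$-periodic inputs of mean zero. We
assume
\begin{align}\label{eq:nojump}
  \cS_T=\bigcap_{\tau>T}\cS_\tau .
\end{align}
This excludes at most countably many $T$, because the jumps of the increasing
family $\cS_\tau$ are mutually orthogonal and $X$ is separable.

For $T=2$, we have $\hat w(s)=\sinh(s)/s$. By Lemma~\ref{lem:local}, each
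$i\pi n$, $n\ne0$, is a limit of expansion points. Thus, $P_rv\to v$ for
$v\in\V_\infty$. Next, $I-e^{2A}$ is invertible by \eqref{eq:stable}, and
\begin{align*}
  (I-e^{2A})(i\pi n-A)^{-1}B=\int_0^2e^{-i\pi nt}e^{tA}B\,dt.
\end{align*}
A functional annihilates these vectors for all $n\neq0$ if and only if it is
constant along $e^{tA}B$, $0\le t\le2$. Hence,
$(I-e^{2A})\V_\infty=\cS_2$.

Let $v$ be a weak limit of vectors $v_r\in\V_r$ along a subsequence. In
Lemma~\ref{lem:mult}, we have $\int\psi'=0$, so
$\widehat{k_r'}(A)v_r\in\cS_{2+\eta}$. The operators $\widehat{k_r'}(A)$
converge in norm to $\widehat{k'}(A)=\frac12\hat\varphi(A)(I-e^{2A})$. Thus,
$\hat\varphi(A)(I-e^{2A})v\in\cS_{2+\eta}$. Letting $\eta\to0$ and using
\eqref{eq:nojump}, we get $v\in\V_\infty$. For $z\perp\V_\infty$, we apply
this to the weak limit points of $P_rz$ and obtain
$\|P_rz\|^2=\langle P_rz,z\rangle\to0$. This identifies the limit.

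\begin{theorem}[Periodic limit]\label{thm:periodic}
Assume \eqref{eq:stable} and consider SYLTDMOR2 with Legendre polynomials and
even $r$. If \eqref{eq:nojump} holds, and hence for all but countably many
$T$, then $P_r$ converges strongly to the orthogonal projector onto
$\V_\infty$.
\end{theorem}

In the limit, omitting $g_0$ thus replaces the initial condition by a
periodicity condition.

\subsection{Convergence of \emph{SYLTDMOR1} on the Window}

Consider SYLTDMOR1 with $t_0=-1$, or with $t_0=0$, $a=b$ and even $r$. In both
cases $p_r(t_0)\ne0$, so $q_r(s)=\prod_{j=1}^r(1-\lambda_js)$ with
$\lambda_j=1/s_j$. By Lemma~\ref{lem:local}, $\rho_r=\max_j|\lambda_j|\to0$.
We first show that
\begin{align}\label{eq:sum}
  \liminf_{r\to\infty}\tau_r\ge\ell,\qquad\text{where}\quad
  \tau_r=2\sum_{\re\lambda_j>0}\re\lambda_j .
\end{align}

\medskip\noindent\textbf{Left end point:}
Here, $\sum_j\lambda_j=-q_r'(0)=1-p_{r,1}/r\to1$ and $\ell=2$, which gives
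\eqref{eq:sum}.

\medskip\noindent\textbf{Midpoint:}
Here, $\ell=1$, and $p_r$ and $q_r$ are even and real. From
$|q_r(i\omega)|^2=\prod_j|1+\lambda_j^2\omega^2|$ and
$\int_0^\infty\log|1+\lambda^2\omega^2|\,\omega^{-2}d\omega=\pi|\re\lambda|$,
we get
\begin{align}\label{eq:logint}
  \tau_r=\sum_j|\re\lambda_j|
  =\frac2\pi\int_0^\infty\frac{\log|q_r(ir\sigma)|}{r}\,
  \frac{d\sigma}{\sigma^2}.
\end{align}
In \eqref{eq:laplace}, $p_r(-i\zeta)$ has constant sign. Its modulus
$\prod_{t_i>0}(\zeta^2+t_i^2)$ increases with $\zeta$ and is at least
$\zeta^r$. Therefore,
\begin{align*}
  |q_r(i\omega)|\ge1,\qquad
  |q_r(i\omega)|\ge\frac{\omega^r}{r!}e^{-\omega\zeta}|p_r(i\zeta)|
  \quad\text{for all }\zeta>0.
\end{align*}
For $\theta>0$, we have $|p_r(i\sinh\theta)|^{1/r}\to e^\theta/2$
\cite[Theorem~8.21.7]{Sze75}. With Stirling's formula, this yields
\begin{align*}
  \liminf_{r\to\infty}\frac{\log|q_r(ir\sigma)|}{r}\ge
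  U(\sigma):=1+\log\frac\sigma2+\sup_{\theta>0}(\theta-\sigma\sinh\theta).
\end{align*}
For $\sigma<1$, the supremum is attained at $\cosh\theta=1/\sigma$, and for
$\sigma\ge1$ it is zero. Thus, $U'(\sigma)=(1-\sqrt{1-\sigma^2})/\sigma$ for
$\sigma<1$ and $U'(\sigma)=1/\sigma$ for $\sigma\ge1$, and
$U(\sigma)=O(\sigma^2)$ at zero. Integration by parts gives
\begin{align*}
  \int_0^\infty\frac{U(\sigma)}{\sigma^2}\,d\sigma
  =\int_0^1\frac{1-\sqrt{1-\sigma^2}}{\sigma^2}\,d\sigma
  +\int_1^\infty\frac{d\sigma}{\sigma^2}=\Big(\frac\pi2-1\Big)+1 .
\end{align*}
The integrand in \eqref{eq:logint} is non-negative, so Fatou's lemma proves
\eqref{eq:sum}.

\medskip\noindent\textbf{An all-pass approximation of the exponential:}
Let $0\le t\le\ell$. Adding indices with $\re\lambda_j>0$ one at a time, we
find a set $J$ such that $t_J=2\sum_{j\in J}\re\lambda_j$ satisfies
$0\le t-t_J\le\max\{2\rho_r,\ell-\tau_r\}$. The Blaschke product
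\begin{align*}
  \Theta(s)=\prod_{j\in J}\frac{1+\bar\lambda_js}{1-\lambda_js}
\end{align*}
is bounded by $1$ on $\re s\le0$. We expand its logarithm and use
$|\lambda_j^n-(-\bar\lambda_j)^n|\le2n\rho_r^{n-1}\re\lambda_j$ to get
\begin{align*}
  |\log\Theta(s)-t_Js|\le2t_J\rho_r|s|^2,\qquad\rho_r|s|\le\tfrac12.
\end{align*}
Hence, $(\Theta(s)-e^{ts})/s\to0$ on bounded sets, uniformly in $s$ and $t$.
On $\re s\le0$, it is also bounded by $2/|s|$. Consequently,
\begin{align}\label{eq:eps}
  \epsilon_r=\sup_{0\le t\le\ell}\ \sup_{\re s\le0}
  \Big|\frac{\Theta(s)-e^{ts}}{s}\Big|\to0 .
\end{align}

\medskip\noindent\textbf{The error of the ROM:}
The next argument is the standard near-optimality of rational Krylov methods
(see, e.g.\ \cite{Gri12,Gue13}). Number the points so that
$J=\{1,\dots,m\}$, and let $z_0=B$ and $z_j=(s_j-A)^{-1}z_{j-1}$. For
$1\le j\le m$, we have $z_j\in\V_r$ and $(s_j-A_r)z_j=P_rz_{j-1}$, where
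$s_j-A_r$ is invertible. The function $R(s)=(\Theta(s)-1)/s$ is a linear
combination of the products $\prod_{i\le j}(s_i-s)^{-1}$, so
\begin{align*}
  R(A)B=R(A_r)P_rB\in\V_r .
\end{align*}
Von Neumann's inequality states that $\|\hat k(A)\|\le\sup_{\re s\le0}|\hat
k(s)|$ for every finite measure $k$ on $[0,\infty)$ and every generator of a
contraction semigroup on a Hilbert space \cite[Section~7.1]{Haa06}. The step
responses $x(t)$ and $x_r(t)$ belong to the function $(e^{ts}-1)/s$. Applying
the inequality to $A$ and to $A_r$, we obtain
$\|x(t)-x_r(t)\|\le2\epsilon_r\|B\|$ for $0\le t\le\ell$.

It also gives $\|\Theta(A)\|\le1$ and
$\|(\Theta(A)-e^{tA})A^{-1}\|\le\epsilon_r$, so $\Theta(A)\to e^{tA}$
strongly. Since $AR(A)B=\Theta(A)B-B$, we get $e^{tA}B-B\in\cL$ for
$0\le t\le\ell$. If $0<\eta<\ell-T_*$, taking differences shows
\begin{align*}
  \cL\supset(I-e^{\eta A})\R_{\ell-\eta}=(I-e^{\eta A})\R_\infty=\R_\infty,
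\end{align*}
where the last equality follows from the Neumann series. In this case,
Lemma~\ref{lem:crit} applies. We collect these results.

\begin{theorem}[Convergence of SYLTDMOR1]\label{thm:conv1}
Consider SYLTDMOR1 with
\begin{itemize}
\item $t_0=-T/2$ and any $a,b>-1$, so that $\ell=T$, or
\item $t_0=0$, $a=b>-1$ and even $r$, so that $\ell=T/2$.
\end{itemize}
In each case, there are numbers $\epsilon_r\to0$, depending only on $a$ and
$b$, such that for every system with \eqref{eq:stable} and every admissible
$r$ the step responses satisfy
\begin{align*}
  \max_{0\le t\le\ell}\|x(t)-x_r(t)\|\le\epsilon_r\,T\,\|B\| .
\end{align*}
If $\ell>T_*$, then $x_r\to x$ along admissible orders, uniformly on every
bounded time interval and for every locally integrable input.
\end{theorem}

\section{Examples}\label{sec:examples}

If the semigroup is analytic, as for the heat equation, an impulse response
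that vanishes on an interval vanishes identically. Then $T_*=0$, and
Theorem~\ref{thm:conv2} applies to every window. Finite speed of propagation
changes the picture, as the following examples show.

\subsection{Transport Example}

Let $X=L^2(0,L)$, let $Az=-z'$ with $z(0)=0$, and let $B=1$. The semigroup is
the right shift, which vanishes for $t\ge L$, and the spectrum of $A$ is
empty. The vector $e^{tA}B$ is the indicator function of $(t,L)$. Thus,
$\R_\tau$ consists of the functions that are constant on $(\tau,L)$, and
$T_*=L$. Further, $\cS_\tau=L^2(0,\min\{\tau,L\})$, so \eqref{eq:nojump}
always holds.

Now take $L=2T$ and
\begin{align*}
  Cz=\int_T^{2T}z(\zeta)\,d\zeta-\int_0^Tz(\zeta)\,d\zeta,\qquad\text{so that}
  \qquad G(s)=\Big(\frac{1-e^{-sT}}{s}\Big)^2 .
\end{align*}
Since $(s-A)^{-1}B=(1-e^{-s\zeta})/s$, all functions in $\V_\infty$ are
$T$-periodic, and $C$ annihilates them. By Theorem~\ref{thm:periodic},
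SYLTDMOR2 with Legendre polynomials gives $y_r\to0$. The true step response on
$[0,T]$ is $t^2/2$, and SYLTDMOR1, started at the left end of the same window,
converges to it.

\subsection{Upwind Discretization and Matrix Systems}

We transfer the divergence to matrices. Keep $L=2T$, and let $C$ be the output
from Theorem~\ref{thm:div}, which is real if $C_0$ is chosen real. With
$\Delta=L/n$, the operator $A^{(n)}=(e^{\Delta A}-I)/\Delta$ leaves the step
functions on $n$ equal cells invariant. On this space, which contains $B$, it
is the bidiagonal upwind matrix, and its symmetric part is negative definite.
By Hille's formula, $e^{tA^{(n)}}\to e^{tA}$ strongly and locally uniformly.
For every $s\in\mathbb C$,
\begin{align*}
  (s-A^{(n)})^{-1}=\sum_{j=0}^{n-1}\frac{\Delta\,e^{j\Delta A}}
  {(1+\Delta s)^{j+1}}\ \longrightarrow\ \int_0^Le^{-st}e^{tA}\,dt=(s-A)^{-1}
\end{align*}
strongly as $n\to\infty$.

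Fix $r$ with $\deg q_r=r$. It is admissible for $A^{(n)}$ once $n$ is large.
The vectors $\prod_{i\le j}(s_i-A^{(n)})^{-1}B$, $1\le j\le r$, and their
images under $A^{(n)}$ converge to the corresponding vectors for $A$. The
limits of the former are linearly independent, because $A$ has no eigenvalues.
Hence, the ROMs of order $r$ of the upwind systems converge to that of the
transport system, and so do their errors. After normalizing $B$ and $C$,
Theorems~\ref{thm:div} and~\ref{thm:conv1} give the following.

\begin{corollary}[Worst case over matrix systems]\label{cor:matrix}
Fix $T$, $a,b>-1$ and one of the methods, and consider orders with
$\deg q_r=r$. Let $\mathcal E_r(\tau)$ be the supremum of the step response
error $\max_{0\le t\le\tau}|y(t)-y_r(t)|$ over all real matrix systems of any
dimension with $A+A^T<0$ and $\|B\|_2,\|C\|_2\le1$, for which $r$ is
admissible.
\begin{itemize}
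\item For SYLTDMOR2, $\liminf_r\mathcal E_r(\tau)>0$ for every $\tau>0$.
\item For SYLTDMOR1 in the two cases of Theorem~\ref{thm:conv1},
  $\mathcal E_r(\tau)\to0$ if and only if $\tau\le\ell$.
\end{itemize}
\end{corollary}

\subsection{String and Membrane Example}

Consider the viscously damped wave equation
\begin{align*}
  \ddot z+2\gamma\dot z=\nabla^2z+fu,\qquad0<\gamma<1,
\end{align*}
with Dirichlet conditions on $(0,\pi)$ or $(0,\pi)^2$. In the energy norm, it
satisfies \eqref{eq:stable}. Let $\Omega=(-\nabla^2-\gamma^2)^{1/2}$. The
boundedly invertible change of variables to $\dot z+\gamma z\pm i\Omega z$
does not affect $T_*$. It turns $A$ into
$-\gamma+i\operatorname{diag}(\Omega,-\Omega)$ and $B$ into $(f,f)$. Let $\mu$
be the spectral measure of $\operatorname{diag}(\Omega,-\Omega)$ for this
vector. Then $T_*$ is the infimum of all $\tau$ such that the functions
$e^{it\omega}$, $0\le t\le\tau$, are complete in $L^2(\mu)$. This number is
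known as the exponential type of $\mu$. It does not increase when $\mu$ is
restricted to a subset.

We use a special case of \cite[Theorem~4]{Pol12}: a finite measure on a
separated sequence $\omega_n=n/d+O(1)$, $n\in\mathbb Z$, whose masses are
bounded below by a constant times a power of $(1+|n|)^{-1}$, has type
$2\pi d$.

For the string with $f(\zeta)=\zeta$, the atoms of $\mu$ lie at
$\pm\sqrt{j^2-\gamma^2}$, $j\ge1$, with masses proportional to $j^{-2}$. So
$T_*=2\pi$. For $a\ge b$, SYLTDMOR2 thus converges if the window is longer
than one round trip of a wave, and it fails for some output if the window is
shorter.

For the membrane with $f(\zeta_1,\zeta_2)=\zeta_1\zeta_2$, the atoms lie at
$\omega=\pm\sqrt{j_1^2+j_2^2-\gamma^2}$, $j_1,j_2\ge1$, with masses at least
$c\,\omega^{-4}$. Sums of two positive squares have gaps $O(m^{1/4})$ near
$m$, so the gaps between the atoms tend to zero. For every $d>0$, they
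therefore contain a separated sequence $n/d+O(1)$. Hence $T_*=\infty$, and
Theorem~\ref{thm:div} applies to every window and all Jacobi parameters.

\subsection{Observations}

The triple peak and triple chain systems in \cite{HunS18} are dissipative and
of fixed dimension, so the decay of the error observed there agrees with our
results. Corollary~\ref{cor:matrix} shows that such a decay cannot be uniform
over dissipative systems for SYLTDMOR2, even well inside the window. The
gyroscope is realized in \cite{HunS18} with an indefinite matrix $E$. It lies
outside our setting, and we do not claim to explain the unstable ROMs reported
for it.

\section{Concluding Remarks}\label{sec:conclusion}

For dissipative, exponentially stable systems, the window has different
meanings in the two time domain methods. In SYLTDMOR1, for the two initial
times considered, its end marks how long convergence of the step response is
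guaranteed. In SYLTDMOR2 with $a\ge b$, its length has to be compared with the
control time: above this threshold the ROMs converge for all times, and below
it some output is wrong from the start.

We have not decided the critical case $T=T_*$. Also open are the convergence
of SYLTDMOR2 for $a<b$, where expansion points lie in the left half-plane, and
that of SYLTDMOR1 outside the two cases of Theorem~\ref{thm:conv1}. For the
midpoint, the behavior after the window is not settled when
$T/2\le T_*\le T$.

\end{document}
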